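# A stepsize barrier for the modified inertial proximal gradient method in LASSO deblurring with generic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial Tseng-type method of Kesornprom and Cholamjiak uses adaptive stepsizes whose limit satisfies $\lambda_\infty\ge\min\{\lambda_1,\delta/L\}$. We prove a matching upper bound for the LASSO in $\ell^2(\mathbb Z^m)$. Fix any finitely supported blur kernel with at least two nonzero entries, any finitely supported starting point and any summable inertia. For almost every observed image for which the start is not optimal, the linear convergence factor $\rho$ satisfies $\lambda_\infty L\le\rho<1$. Thus the stepsize ends below $1/L$, however sparse the solution is, and the constant $1/L$ is sharp. On an explicit family of problems with one point source blurred over $p$ pixels, the method needs asymptotically at least order $p$ iterations per digit, while order $\sqrt p$ suffices when its correction step is deleted. A two-dimensional example shows that the bound fails for general matrices on an open set of data.

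**Keywords:** LASSO; forward-backward-forward method; adaptive stepsize; inertial method; lower bound; image deblurring

**Mathematics Subject Classification:** 65K05, 90C25, 94A08

## 1. Introduction

This paper concerns the convex minimization problem

$$\min_{x\in H}F(x),\qquad F=f+g,\tag{1.1}$$

on a real Hilbert space $H$. The function $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. Our interest is in the LASSO model of image deblurring,

$$f(x)=\tfrac12\|Ax-b\|^2,\qquad g(x)=\tau\|x\|_1,\qquad L=\|A\|^2,\tag{1.2}$$

where $A$ is a convolution, $b$ is the observed image and $\tau>0$.

The forward-backward method **(FB)**, $x_{n+1}=\operatorname{prox}_{\lambda g}(x_n-\lambda\nabla f(x_n))$, profits from the sparsity of the solution. In 2008, Bredies and Lorenz [4] proved its linear convergence in $\ell^2$ when $A$ is injective on finitely supported vectors. In 2014, Liang et al. [8] described its rate after the support has been identified. In 2019, Ablin et al. [1] showed that the stepsize $1/L$ can then be replaced by $1/L_S$, where $L_S$ is the Lipschitz constant on the support. This constant can be far smaller than $L$.

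In 2000, Tseng [11] added a correction step to FB. His method was later equipped with a stepsize rule that needs neither $L$ nor a linesearch; see [2, 3, 12]. In 2022, Kesornprom and Cholamjiak [5] applied the following inertial version **(IMFB)** to (1.2). Take $x_0=x_1$, $\lambda_1>0$, $\delta\in(0,1)$ and a prescribed sequence $\theta_n\ge0$ with $\sum\theta_n<\infty$, and iterate

$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\ x_{n+1}&=y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n)),\end{aligned}\tag{1.3}$$

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\delta\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|}\Big\}.\tag{1.4}$$

A quotient with zero denominator is read as $+\infty$. They proved weak convergence, left the rate for future work, and used the standard estimate

$$\lambda_\infty:=\lim_n\lambda_n\ge\min\{\lambda_1,\delta/L\}.\tag{1.5}$$

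The rule (1.4) measures curvature only along the iterates. In view of [1], one might therefore expect (1.5) to be very pessimistic on sparse problems. We show that it is not. For every finitely supported kernel on $\mathbb Z^m$ with at least two nonzero entries, every finitely supported $x_1$, and almost every $b$ whose minimizer $x^*$ differs from $x_1$, we prove

$$\min\{\lambda_1L,\delta\}\le\lambda_\infty L\le\limsup_n\|x_n-x^*\|^{1/n}<1.$$

This is Theorem 3.2. Theorem 3.1 gives the barrier $\liminf\lambda_n\le1/L$ for convergent runs of a broad class of rules with bounded parameters, including linesearches. Section 4 shows that $1/L$ is sharp and that the barrier can cause a quadratic loss in the iteration count.

It is classical that $1/L$ limits a constant stepsize of Tseng's method in the worst case, as $f(x)=Lx^2/2$, $g=0$ shows. We know of no earlier upper bound on the stepsizes that (1.4) selects on a given sparse problem. The usual tool would be almost sure avoidance of unstable fixed points, established by Lee et al. [7] for fixed maps and by Muşat and Boumal [9] for a stabilized linesearch. That principle is false for (1.4): in Theorem 4.3 the rule stabilizes an unstable stepsize on an open set of data.

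We use analytic continuation instead. The key step, Lemma 3.2, is a time-dependent analogue of the theorem of Kuchment and Vainberg [6] that, under an irreducibility condition, embedded eigenfunctions of locally perturbed periodic difference operators have finite support.

## 2. Basic definitions and lemmas

Let $H=\ell^2(\mathbb Z^m)$ and $Ax=h*x$, where the real kernel $h$ has finite support and at least two nonzero entries. Put $Q=A^*A$ and $c=A^*b$, so that $\nabla f(x)=Qx-c$. The operator $Q$ is convolution with the even sequence $q(j)=\sum_lh(l)h(l+j)$. The proximal map is

$$\operatorname{prox}_{\lambda g}(z)(j)=\operatorname{sgn}(z(j))\max\{|z(j)|-\lambda\tau,0\},\tag{2.1}$$

and its values have finite support.

The Fourier multiplier of $A$ is a nonzero trigonometric polynomial, so $A$ is injective. Hence $F$ is strictly convex and coercive. Its unique minimizer $x^*$ has finite support by (2.1).

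**Definition 2.1.** *A sequence in $H$ is **confined** if one finite set contains the supports of all its terms.*

**Definition 2.2.** *A subset of $H$ is **negligible** if it is covered by countably many sets $\Pi^{-1}(E)$, where $\Pi:H\to\mathbb R^k$ is a bounded linear surjection and $E$ is a Borel set of Lebesgue measure zero. "Almost every" means outside a negligible set.*

A negligible set is null for every nondegenerate Gaussian measure on $H$, with any mean. In particular it contains no ball, and a statement for almost every $b$ holds with probability one when such noise is added to any image.

Fix $v\in\mathbb R^m$ with rationally independent coordinates. Such vectors are dense, and $j\mapsto\langle v,j\rangle$ is injective on $\mathbb Z^m$. For finitely supported $x$, define

$$\hat x(s)=\sum_jx(j)e^{s\langle v,j\rangle}\quad(s\in\mathbb C),\qquad \deg x=\max\{\langle v,j\rangle:x(j)\ne0\},$$

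with $\deg0=-\infty$. Convolution multiplies transforms and adds degrees. If $x\neq0$, then $|\hat x(s)|e^{-(\deg x)\operatorname{Re}s}$ has a positive limit as $\operatorname{Re}s\to+\infty$, uniformly in $\operatorname{Im}s$.

Since $\hat q(s)=\hat h(s)\hat h(-s)$ and the line $\mathbb Rv$ is dense in the torus,

$$\deg q>0,\qquad \sup_{t\in\mathbb R}\hat q(it)=L.\tag{2.2}$$

**Lemma 2.1.** [5, Section 3] *Apply IMFB to any problem (1.1) that has a minimizer $x^*$. Then (1.5) holds, $\{x_n\}$ is bounded, $\|w_n-y_n\|\to0$, and*

$$\|x_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-\Big(1-\frac{\delta^2\lambda_n^2}{\lambda_{n+1}^2}\Big)\|w_n-y_n\|^2.\tag{2.3}$$

The coefficient in (2.3) may be negative at first. It tends to $1-\delta^2$, so the arguments of [5] apply from some index on.

**Lemma 2.2.** *Let $a_n,\theta_n\ge0$, $\theta_n\to0$ and $\varrho\geq 0$. If $a_{n+1}\le\varrho((1+\theta_n)a_n+\theta_na_{n-1})$ for large $n$, then $a_n=O(r^n)$ for every $r>\varrho$.*

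*Proof.* For large $n$ we have $\varrho(1+\theta_n+\theta_n/r)\le r$. The claim follows by induction. □

**Lemma 2.3.** *For each $\ell<L$ there is a connected open set $U\subset\mathbb C$ on which $\operatorname{Re}\hat q>\ell$, and which contains a segment of the imaginary axis as well as points with arbitrarily large real part.*

*Proof.* Choose a real $t_0$ with $\hat q(it_0)>\ell$, and let $U$ be the component of $\{\operatorname{Re}\hat q>\ell\}$ containing $it_0$. Since $q$ is real and even, $U$ is symmetric about the imaginary axis.

If $\operatorname{Re}s$ were bounded above on $U$, then $U$ would lie in a strip $|\operatorname{Re}s|\le R$, where $\hat q$ is bounded. For $\varepsilon>0$, the harmonic function $\operatorname{Re}(\hat q(s)+\varepsilon s^2)$ would be at most $\ell+\varepsilon R^2$ on $\partial U$ and would tend to $-\infty$ at infinity in the strip. The maximum principle would give $\hat q(it_0)-\varepsilon t_0^2\le\ell+\varepsilon R^2$, which is false for small $\varepsilon$. □

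## 3. Main result

We work with (1.2) in $H=\ell^2(\mathbb Z^m)$ under the following conditions.

(A1) $Ax=h*x$, where $h$ has finite support and at least two nonzero entries.

(A2) The starting point $x_0=x_1$ has finite support and is fixed independently of $b$.

(A3) The parameters $\theta_n\ge0$, $\lambda_n>0$ and $\gamma_n>0$ are bounded, and $\inf\gamma_n>0$.

(A4) For each $n$, the parameters $\theta_n,\lambda_n$ are given by Borel functions of $(x_1,\dots,x_n,y_1,\dots,y_{n-1})$, and $\gamma_n$ by a Borel function of these vectors and $y_n$. The functions are taken from a countable family that does not depend on $b$. The choice within the family may depend on $b$ in any way.

**Algorithm 3.1.** *Corrected forward-backward method with general parameters.* For $n\ge1$:

**Step 1.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Set $y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n))$ and $d_n=w_n-y_n$.

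**Step 3.** Set
$$x_{n+1}=w_n-\gamma_n(I-\lambda_nQ)d_n.\tag{3.1}$$

**Remark 3.1.** IMFB is the case $\gamma_n=1$ with the rule (1.4). Condition (A4) also allows nonmonotone adaptive stepsizes and inertia computed from the iterates. It allows any linesearch over a fixed countable set of stepsizes, since the family may consist of constants. Other values of $\gamma_n$ give relaxed methods [3] and methods of projection-contraction type [10], as long as (A3) holds. All iterates have finite support.

The proof has two parts. Stepsizes that are too large force a convergent run to be confined (Lemmas 3.1 and 3.2), and confinement almost never occurs (Lemma 3.3). The letter $C$ denotes constants independent of $n$. The first lemma uses injectivity on finite supports in the manner of [4].

**Lemma 3.1.** *Let $\inf\lambda_n>0$, and suppose that $\{x_n\}$ converges in norm or that $\|d_n\|\to0$. Then $\{x_n\}$ and $\{y_n\}$ are bounded, and $\{y_n\}$ is confined. In the second case, $\|y_n-x^*\|\le C\|d_n\|$.*

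*Proof.* For a compact subset of $H$, there are only finitely many sites at which some member has modulus at least $\tau$.

If $\{x_n\}$ converges, then so does $\{w_n\}$. The vectors $w_n/\lambda_n-\nabla f(w_n)$ then lie in a compact set, and the claims follow from (2.1).

Now let $\|d_n\|\to0$. By Step 2,
$$p_n:=d_n/\lambda_n-Qd_n\in\partial F(y_n),\qquad \|p_n\|\le C\|d_n\|.$$
Since $\tau\|y_n\|\le F(y_n)\le F(0)+\|p_n\|\|y_n\|$, the sequence $\{y_n\}$ is bounded. By (3.1), so is $\{x_n\}$. Monotonicity of $\partial g$ gives

$$\|A(y_n-x^*)\|^2\le\langle p_n,y_n-x^*\rangle\to0.\tag{3.2}$$

Hence $p_n-\nabla f(y_n)\in\partial g(y_n)$ converges in norm. This vector has modulus $\tau$ on $\operatorname{supp}y_n$, so $\{y_n\}$ is confined. The vectors $y_n-x^*$ therefore lie in a finite-dimensional space, on which $A$ is bounded below. Now (3.2) yields the last claim. □

**Lemma 3.2.** *Let $\bar x$ have finite support and let $0<r\le1$. Suppose that $\{y_n\}$ is confined, that $\|x_n-\bar x\|+\|y_n-\bar x\|=O(r^n)$, that $(1-r)\theta_n\to0$, and that*
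$$\liminf_n\,[1+\gamma_n(\lambda_nL-1)]>r.$$
*Then $\{x_n\}$ is confined.*

*Proof.* By (A3), there are $\ell<L$, $r'>r$, $\kappa<1$ and $n_0$ such that, for $n\ge n_0$,

$$1+\gamma_n(\lambda_n\ell-1)\ge r',\qquad \frac{\theta_n/r+r/r'}{1+\theta_n}=1-\frac{1-r/r'-\theta_n(1-r)/r}{1+\theta_n}\le\kappa.\tag{3.3}$$

Let $K$ be a nonempty finite set containing the supports of $x_{n_0-1}-\bar x$ and of all $y_n-\bar x$. These choices do not involve $v$.

Let $Z_n$ and $Y_n$ be the transforms of $r^{-n}(x_n-\bar x)$ and $r^{-n}(y_n-\bar x)$. Put
$$M(s)=\sum_{j\in K}e^{\langle v,j\rangle\operatorname{Re}s},\qquad \mu_n(s)=1+\gamma_n(\lambda_n\hat q(s)-1).$$
Then $|Y_n|\le CM$ and $|Z_{n_0-1}|\le CM$ on $\mathbb C$, and (3.1) becomes

$$rZ_{n+1}=\mu_n\big((1+\theta_n)Z_n-\theta_nZ_{n-1}/r\big)+(1-\mu_n)Y_n.$$

Take $U$ from Lemma 2.3. For $n\ge n_0$ we have $|\mu_n|\ge\operatorname{Re}\mu_n\ge r'$ on $U$, and so

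$$Z_n=\frac{\theta_n}{r(1+\theta_n)}Z_{n-1}+\frac{r}{(1+\theta_n)\mu_n}Z_{n+1}+\frac{1-1/\mu_n}{1+\theta_n}Y_n.\tag{3.4}$$

Write (3.4) as $Z=JZ+G$ for $Z=(Z_n)_{n\ge n_0}$, with the term containing $Z_{n_0-1}$ included in $G_{n_0}$. The matrix $J(s)$ is tridiagonal with entries holomorphic on $U$. By (3.3), its absolute row sums are at most $\kappa$. Also $|G_n|\le CM$ on $U$. Therefore

$$\widetilde Z_n=\sum_{k\ge0}(J^kG)_n$$

converges locally uniformly on $U$, is holomorphic there, and satisfies $|\widetilde Z_n|\le CM/(1-\kappa)$.

We claim that $Z_n=\widetilde Z_n$. Since $\{y_n\}$ is confined and $q$ has finite support, (3.1) shows that $x_n$ is supported in a cube of side $O(n)$. By the Cauchy–Schwarz inequality,
$$|Z_n(it)|\le r^{-n}\|x_n-\bar x\|_1\le Cn^{m/2}\qquad(t\in\mathbb R).$$
Hence, on the imaginary segment in $U$,
$$\Big|Z_n-\sum_{k<N}(J^kG)_n\Big|=|(J^NZ)_n|\le C\kappa^N(n+N)^{m/2}\to0\qquad(N\to\infty).$$
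The identity theorem proves the claim on all of $U$.

Thus $|Z_n|\le CM$ on $U$. Letting $\operatorname{Re}s\to+\infty$ within $U$, we obtain
$$\deg(x_n-\bar x)\le\max_{j\in K}\langle v,j\rangle\qquad(n\ge n_0).$$
This holds for a dense set of $v$. So $\operatorname{supp}(x_n-\bar x)$ lies in the convex hull of $K$ for all $n\ge n_0$. □

**Lemma 3.3.** *The set of $b$ for which $x_1\ne x^*$ and both $\{x_n\}$ and $\{y_n\}$ are confined is negligible.*

*Proof.* Take such a $b$, and let the finite set $K$ contain the supports of all $x_n$ and $y_n$. By (3.1) and (2.2),

$$\deg(x_{n+1}-w_n)=\deg d_n+\deg q.\tag{3.5}$$

If all $x_n$ were zero, then (3.5) would give $d_1=0$, and so $x_1=x^*$. We may therefore choose $j_0$ maximizing $\langle v,\cdot\rangle$ over $\bigcup_n\operatorname{supp}x_n$. The left side of (3.5) is at most $\langle v,j_0\rangle$. Hence $\deg d_n<\langle v,j_0\rangle$, and

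$$y_n(j_0)=w_n(j_0)\quad\text{for all }n.$$

Let $k\ge1$ be the first index with $x_k(j_0)\ne0$. Then $y_n(j_0)=0$ for $n<k$, while $y_k(j_0)=w_k(j_0)\ne0$. By (2.1), the last relation forces

$$c(j_0)=(Qw_k)(j_0)\pm\tau.\tag{3.6}$$

Put $K'=K\setminus\{j_0\}$, and fix the functions from (A4) that were used up to step $k$. Consider the auxiliary iteration that uses these functions and sets each $y_n$ to zero outside $K'$. Its iterates are Borel functions of $c|_{K'}$ alone. For our $b$ it produces the true $w_k$, because $y_1,\dots,y_{k-1}$ are supported in $K'$.

So (3.6) places $c|_K$ on the graph of a Borel function of $c|_{K'}$, which is a null set in $\mathbb R^K$. The map $b\mapsto(A^*b)|_K$ is onto, because $A$ is injective. Finally, there are only countably many choices of $K$, $j_0$, $k$, the functions and the sign. □

**Theorem 3.1.** *Assume (A1)–(A4). For almost every $b$ with $x^*\ne x_1$, the following holds for Algorithm 3.1. If $\{x_n\}$ converges in norm, or if $\|w_n-y_n\|\to0$, then $\liminf_n\lambda_n\le1/L$.*

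*Proof.* Suppose that $\liminf\lambda_n>1/L$. By Lemma 3.1, and by Lemma 3.2 with $\bar x=0$ and $r=1$, both $\{y_n\}$ and $\{x_n\}$ are confined. So $b$ lies in the negligible set of Lemma 3.3. □

**Theorem 3.2.** *Assume (A1) and (A2), and run IMFB with any $\lambda_1>0$, $\delta\in(0,1)$ and summable $\theta_n\ge0$. Put $\rho=\limsup_n\|x_n-x^*\|^{1/n}$. Then $\rho<1$ for every $b$. For almost every $b$ with $x^*\ne x_1$,*

$$\min\{\lambda_1L,\delta\}\le\lambda_\infty L\le\rho<1.\tag{3.7}$$

*Proof.* Lemmas 2.1 and 3.1 show that $\{y_n\}$ is confined and that $\|w_n-x^*\|\le C\|d_n\|$. By (2.3), there is $\varrho<1$ with $\|x_{n+1}-x^*\|\le\varrho\|w_n-x^*\|$ for large $n$. Lemma 2.2 gives $\rho<1$.

The first inequality in (3.7) is (1.5). Suppose that the second fails, and choose $r$ with $\rho<r<\min\{1,\lambda_\infty L\}$. Then $\|x_n-x^*\|=O(r^n)$. Since the proximal map is nonexpansive,
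$$\|y_n-x^*\|\le\|I-\lambda_nQ\|\,\|w_n-x^*\|=O(r^n).$$
Lemma 3.2 with $\bar x=x^*$ shows that $\{x_n\}$ is confined. Again $b$ lies in the negligible set of Lemma 3.3. □

## 4. Examples in image deblurring

### 4.1. A point source

Assume (A1) and normalize $L=1$. Let $e$ be the unit impulse at the origin, let $P$ be the orthogonal projection onto $\mathbb Re$, and put $\sigma=\|h\|^2$. Then $\|Qe\|\le\|Ae\|=\sqrt\sigma$. A uniform motion or out-of-focus blur over $p$ pixels has $\sigma=1/p$. Take

$$x_0=x_1=e,\qquad b_0=(1+\tau/\sigma)Ae.$$

For $b=b_0$, the gradient $\nabla f(e)=-\tau q/\sigma$ equals $-\tau$ at the origin. Its other entries have modulus less than $\tau$, because distinct translates of $h$ are not proportional. So for $b$ near $b_0$ the minimizer is $x^*=\nu(b)e$, where $\nu(b)=(c(0)-\tau)/\sigma$ and $\nu(b_0)=1$. Moreover, (2.1) gives

$$\operatorname{prox}_{\lambda g}(w-\lambda\nabla f(w))-x^*=P(I-\lambda Q)(w-x^*)\tag{4.1}$$

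for $(w,b)$ near $(e,b_0)$, uniformly for $\lambda$ in a compact subset of $(0,\infty)$.

Define the *model run* to be IMFB started at $e$, with $f(x)=\frac12\|Ax\|^2$ and with $g$ the indicator function of $\mathbb Re$. By Lemma 2.1 it is bounded, and its stepsizes lie in $[\min\{\lambda_1,\delta\},\lambda_1]$. The rule (1.4) is invariant under scaling. Hence (4.1) and induction give a ball around $b_0$ in which, whenever $\nu(b)\ne1$, the true errors $x_n-x^*$ are $1-\nu(b)$ times the model iterates, and the stepsizes agree.

Let $\mathcal O$ be such a ball with the hyperplane $\nu(b)=1$ removed. In the next two proofs all vectors belong to the model run. We write $y_n=\eta_ne$ and set $\eta_0=\eta_{-1}=1$, $d_0=d_{-1}=0$ and $\lambda_0=\lambda_{-1}=\lambda_1$. Then

$$x_n=\eta_{n-1}e+\lambda_{n-1}Qd_{n-1},\qquad \eta_n=\langle e,(I-\lambda_nQ)w_n\rangle.\tag{4.2}$$

The first result shows that the upper bound $1/L$ cannot be lowered, whatever $\delta$ is.

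**Theorem 4.1.** *Let $\delta,\lambda\in(0,1)$, $\lambda_1=\lambda$, $\theta_n=0$ and $\sqrt\sigma\le\delta(1-\lambda)/8$. Then $\lambda_\infty=\lambda$ for all $b\in\mathcal O$.*

*Proof.* Put $a_n=\|Ad_n\|/\sqrt\sigma$ and $\kappa=4\sigma/(1-\lambda)\le1/2$. Assume that $\lambda_1=\dots=\lambda_n=\lambda$ and $a_{n-1}\le\kappa|\eta_{n-1}|$, which is true for $n=1$. By (4.2),

$$\eta_n-\eta_{n-1}=-\lambda\sigma\eta_{n-1}+\lambda\langle Ae,(I-\lambda AA^*)Ad_{n-1}\rangle,\qquad d_n=(\eta_{n-1}-\eta_n)e+\lambda Qd_{n-1}.$$

Thus $|\eta_n-\eta_{n-1}|\le\sigma(|\eta_{n-1}|+a_{n-1})\le2\sigma|\eta_{n-1}|$, and
$$a_n\le(2\sigma+\lambda\kappa)|\eta_{n-1}|=(\kappa-2\sigma)|\eta_{n-1}|\le\kappa|\eta_n|.$$

Next, $\langle e,d_n\rangle=\lambda\langle e,Qw_n\rangle=\lambda(\sigma\eta_n+\langle Ae,Ad_n\rangle)$, so $\|d_n\|\ge\lambda\sigma|\eta_n|/2$. Consequently
$$\lambda\|Qd_n\|\le\lambda\sqrt\sigma\,\kappa|\eta_n|\le\frac{2\kappa}{\sqrt\sigma}\|d_n\|\le\delta\|d_n\|.$$
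Hence $\lambda_{n+1}=\lambda$, which completes the induction. □

The second result measures the cost of the correction step. By *uncorrected IMFB* we mean (1.3)–(1.4) with the last line of (1.3) replaced by $x_{n+1}=y_n$.

**Theorem 4.2.** *Let $\delta=1/2$, $\Theta=\sum\theta_n<\infty$, $\sqrt\sigma\le e^{-11\Theta}/28$ and $\lambda_1=1/(12\sqrt\sigma)$. For all $b$ near $b_0$ with $\nu(b)\neq1$, IMFB satisfies*
$$\liminf_n\|x_n-x^*\|^{1/n}\ge1-16\sigma,$$
*whereas uncorrected IMFB, with the same start and parameters, satisfies*
$$\limsup_n\|x_n-x^*\|^{1/n}\le1-\sqrt\sigma/12.$$

*Proof.* In the uncorrected model run all vectors are multiples of $e$. The quotient in (1.4) is then at least $1/(2\sqrt\sigma)$, so $\lambda_n=\lambda_1$ and
$$\eta_n=(1-\lambda_1\sigma)\big((1+\theta_n)\eta_{n-1}-\theta_n\eta_{n-2}\big).$$
Lemma 2.2 gives the stated rate. In particular this run is bounded, so (4.1) transfers it to all $b$ near $b_0$.

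Now consider IMFB. Its stepsizes are the same for all $b\in\mathcal O$, and $\mathcal O$ is not negligible. Theorem 3.2 therefore gives $\lambda_\infty<1$. Define

$$\bar\eta_n=(1+\theta_n)\eta_{n-1}-\theta_n\eta_{n-2},\qquad \bar d_n=(1+\theta_n)\lambda_{n-1}d_{n-1}-\theta_n\lambda_{n-2}d_{n-2},$$
$$V_n=|\eta_n-\eta_{n-1}|,\qquad N_n=\sqrt\sigma\,\lambda_n\|d_n\|,\qquad M_n=(1+\theta_n)N_{n-1}+\theta_nN_{n-2}.$$

By (1.4), $\lambda_n\|Qd_k\|\le\|d_k\|/2$ for $k<n$. Hence $\sqrt\sigma\|\bar d_n\|\le M_n$ and $\sqrt\sigma\lambda_n\|Q\bar d_n\|\le M_n/2$. From (4.2),

$$\eta_n-\bar\eta_n=-\lambda_n\sigma\bar\eta_n+\langle Qe,\bar d_n-\lambda_nQ\bar d_n\rangle,\qquad d_n=(\bar\eta_n-\eta_n)e+Q\bar d_n.$$

Since $\sqrt\sigma\lambda_n\le1/12$, it follows that
$$|\eta_n-\bar\eta_n|\le\lambda_n\sigma|\bar\eta_n|+\tfrac32M_n,\qquad 12N_n\le|\eta_n-\bar\eta_n|+6M_n.$$

Set $R_n=V_n+12N_n+N_{n-1}$, so that $R_0=0$. Using $|\bar\eta_n-\eta_{n-1}|=\theta_nV_{n-1}$ and $2\lambda_n\sigma\le1$, we get

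$$\begin{aligned}R_n&\le\theta_nV_{n-1}+2\lambda_n\sigma|\bar\eta_n|+9M_n+N_{n-1}\\&\le10N_{n-1}+\theta_n(2V_{n-1}+9N_{n-1}+9N_{n-2})+2\lambda_n\sigma|\eta_{n-1}|\\&\le(\tfrac56+9\theta_n)R_{n-1}+2\lambda_n\sigma|\eta_{n-1}|.\end{aligned}\tag{4.3}$$

Let $u_0=0$ and $u_n=\frac78e^{11\theta_n}u_{n-1}+2\lambda_n\sigma$. Then
$$u_n\le16\lambda_1\sigma e^{11\Theta}\le\tfrac1{21},\qquad \limsup_nu_n\le16\lambda_\infty\sigma\le16\sigma.$$

Suppose that $R_{n-1}\le\frac{21}{20}u_{n-1}|\eta_{n-1}|$, as is the case for $n=1$. Because $\frac{21}{20}(\frac56+9\theta_n)\le\frac78e^{11\theta_n}$, inequality (4.3) gives $R_n\le u_n|\eta_{n-1}|$. Hence
$$|\eta_n|\ge(1-u_n)|\eta_{n-1}|,\qquad R_n\le\tfrac{21}{20}u_n|\eta_n|.$$
By induction these bounds hold for all $n$. Finally,
$$\|x_{n+1}\|\ge|\langle e,x_{n+1}\rangle|\ge|\eta_n|-N_n\ge\tfrac12\prod_{k\le n}(1-u_k),$$
which proves the lower bound. □

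For a uniform blur over $p$ pixels, with $p$ large, the asymptotic number of iterations per digit is thus at least of order $p$ with the correction and at most of order $\sqrt p$ without it.

### 4.2. Finite images

The barrier passes to large periodic grids.

**Corollary 4.1.** *Let $b$ satisfy (3.7). Run IMFB on the periodic grid $\{-R,\dots,R\}^m$, with the same kernel, start and parameters, and with $b$ restricted to the grid. There is an index $n$ such that $\lambda_n<1/L$ for all sufficiently large $R$.*

*Proof.* Fix $n$ with $\lambda_n<1/L$ for the run on $\mathbb Z^m$. Take a centered cube $K$ containing the supports of $x_k,w_k,y_k,Qw_k,Qy_k$ for $k\le n$. Since $b(j)\to0$ at infinity, we may enlarge $K$ so that, for all large $R$, the periodic version of $A^*b$ equals $c$ on $K$ and has modulus at most $\tau$ elsewhere. By (2.1) and induction, the two runs agree through step $n$. □

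For a grid of any size there is a simple sufficient condition. It is mild for the choices $x_1=(1,\dots,1)$ and $\tau=10^{-5}$ made in [5]. Let $[x]$ denote the mean of the entries of $x$.

**Proposition 4.1.** *On a finite periodic grid, let $h\ge0$ and $\sum_jh(j)=1$, so that $L=1$. If $|[x_1]-[b]|>\tau$, then IMFB has $\lambda_\infty<1$.*

*Proof.* By symmetry, assume that $\varepsilon=[x_1]-[b]-\tau>0$. From (1.3) and (2.1),
$$[d_n]\ge\lambda_n([w_n]-[b]-\tau),\qquad [x_{n+1}]=[w_n]+(\lambda_n-1)[d_n].$$
If $\lambda_n\ge1$ for all $n$, induction gives $[x_{n+1}]\ge[w_n]\ge[x_n]$ and $[d_n]\ge\varepsilon$. This contradicts $d_n\to0$. □

### 4.3. A matrix for which the barrier fails

Some structure of $A$ is needed in Theorem 3.2, even if the starting point is also chosen at random.

**Theorem 4.3.** *Let $\delta=1/2$ and $\theta_n=0$. There are an invertible $2\times2$ matrix $A$ with $L=1$, a number $\lambda^*>1$ and a nonempty open set of triples $(b,x_1,\lambda_1)$ on which IMFB for (1.2) has $\lambda_\infty=\lambda^*$. For these data, $x^*$ is linearly unstable under the iteration with constant stepsize $\lambda^*$.*

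*Proof.* Put $a=1/\sqrt5$ and $k=1-a$. Work in an orthonormal basis in which the first standard unit vector is $e=(\sqrt{1-S},\sqrt S)$, with $S\in(0,1)$ to be chosen. In this basis let $Q=\operatorname{diag}(1,a)$ and $A=Q^{1/2}$.

Choose $b_0$ with $\nabla f(e)=-\tau e$. As before, (4.1) holds near $(e,b_0)$. With $B=I-\lambda Q$, one step sends the error $z=x_n-x^*$ and the stepsize $\lambda$ to $T(\lambda)z$ and $\min\{\lambda,\Lambda\}$, where

$$T(\lambda)=\lambda Q+BPB,\qquad d=(I-PB)z,\qquad \Lambda=\frac{\|d\|}{2\|Qd\|}.$$

By homogeneity we may represent $z$ by $(t,1)$. Let $\Phi(t,\lambda)=(t^+,\Lambda)$, where $t^+$ is the ratio of the coordinates of $T(\lambda)(t,1)$.

At $(t,\lambda)=(0,1)$ we have
$$T=\operatorname{diag}(1,\mu),\quad \mu=a+k^2S,\qquad d=(\alpha,\beta)=\big(-k\sqrt{S(1-S)},\,1-kS\big),$$
and $\Lambda^2-1=(\beta^2-15\alpha^2)/(20\|Qd\|^2)$. The quadratic $(1-kS)^2-15k^2S(1-S)$ is negative at $0.947$ and positive at $0.949$. Let $S_0$ be its simple root between these numbers. For $S=S_0$, the point $(0,1)$ is fixed by $\Phi$, and $0.736<\mu<0.738$.

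At this point,
$$\partial_td=(1,0),\qquad \partial_\lambda d=a\sqrt S\,e,\qquad \nabla_d\Lambda=\tfrac3{16}(-1/\alpha,\,1/\beta),\qquad \partial_\lambda T_{12}=\alpha.$$
Since $k\beta=1-\mu$, we obtain

$$D\Phi(0,1)=\begin{pmatrix}1/\mu&\alpha/\mu\\-3/(16\alpha)&\omega\end{pmatrix},\qquad \omega=\frac{3a}{16(1-\mu)}\in(0.317,\,0.321).$$

The eigenvalues are the roots of $\chi(\zeta)=(\mu\zeta-1)(\zeta-\omega)+3/16$. We have
$$\chi(0)>0,\qquad \chi(\tfrac56)<\tfrac3{16}-0.385\cdot0.512<0,\qquad \chi(1)>\tfrac3{16}-0.264\cdot0.683>0.$$
So the eigenvalues satisfy $0<\rho_2<\rho_1<1$.

For $(\lambda,S)$ near $(1,S_0)$, the matrix $T(\lambda)$ has a smooth eigenvector $(t(\lambda,S),1)$ with $t(1,S)=0$. Since $S_0$ is a simple root, the implicit function theorem solves $\Lambda(t(\lambda,S),\lambda)=\lambda$ for $S$ as a function of $\lambda$. Take $\lambda^*>1$ close to $1$, with the corresponding $S$. Then $\Phi$ has a fixed point $(t^*,\lambda^*)$ at which still $0<\rho_2<\rho_1<1$ and $\partial_t\Lambda\ne0$.

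Because $\partial_t\Lambda\neq0$, the eigenvector for $\rho_1$ can be normalized to have $\lambda$-component $1$. Let $(\xi_1,\xi_2)$ be eigenvector coordinates centered at the fixed point, and put
$$W=\{0<\xi_1<\varepsilon',\ |\xi_2|<\varepsilon\xi_1\}.$$
On $W$ we have $\Phi(\xi)=(\rho_1\xi_1,\rho_2\xi_2)+O(\xi_1^2)$ and $\lambda-\lambda^*=\xi_1+O(|\xi_2|)$. Choose $\varepsilon$ small, and then $\varepsilon'$ small. Then $\Phi(W)\subset W$, all orbits in $W$ tend to the fixed point, and $\Lambda<\lambda$ on $W$. So the minimum in (1.4) always selects $\Lambda$.

Along these orbits $t$ is bounded, and the second coordinate of $z$ is multiplied at each step by a number close to $\mu<1$. Hence (4.1) remains valid if $b$ is near $b_0$ and $x_1-x^*$ is small. Together with $(t_1,\lambda_1)\in W$, these conditions define a nonempty open set of triples on which $\lambda_n\to\lambda^*$.

Finally, $T(\lambda^*)$ is symmetric and $T(\lambda^*)\succeq\lambda^*Q$, so it has an eigenvalue at least $\lambda^*>1$. □

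## 5. Conclusions

For LASSO deblurring under (A1) and (A2), with a nonoptimal start and almost every observed image, the estimate (1.5) is within a factor $1/\delta$ of the true limiting stepsize. That stepsize is below $1/L$ regardless of sparsity, and $\lambda_\infty L$ is a lower bound for the convergence factor of IMFB. The gap in speed between the corrected and uncorrected methods has been proved for point sources only. Theorem 3.1 does not exclude occasional long steps, and it remains open whether a nonmonotone rule can use them to recover the benefit of sparsity.
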